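# Exact Smoothness Conditions for Root-n Inference in Gaussian Process Semiparametric Regression with Correlated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a partially linear model on $[0,1]^d$ whose nuisance function is integrated out under a Gaussian process with the Gaussian covariance function. The amplitude, the length scale (kept between $1/n$ and a constant) and the error covariance parameter are estimated jointly by restricted maximum likelihood. Suppose that the design is evenly spread, that the errors are sub-Gaussian with a smoothly parameterized, well-conditioned covariance matrix, and that the covariates are a trend plus nondegenerate sub-Gaussian noise independent of the errors. We show that the estimator of the regression parameter is $\sqrt n$-consistent for every nonzero nuisance function in $C^t$ and every trend in $C^s$ if and only if $t\ge d/2$ and $s>(d+1)/2$. In that case it is asymptotically normal, the generalized least-squares standard errors are valid, and it is efficient under normal errors. If $t>d/2$, the true error covariance parameter is also estimated at the rate $n^{-1/2}$.

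*Keywords:* Partially linear model, Integrated likelihood, Restricted maximum likelihood, Semiparametric efficiency.

## 1. Introduction

Consider a regression model with mean $x_j^T\beta+\gamma(z_j)$ and correlated errors. In Gaussian process semiparametric regression (GPSR), proposed by He and Severini (2016), the fixed function $\gamma$ is averaged out under a Gaussian process. All covariance parameters are then estimated by restricted maximum likelihood (REML), and $\beta$ is estimated by generalized least squares. Our aim is to determine when this gives valid $\sqrt n$ inference.

He and Severini (2016, Theorems 4.1 and 4.2) obtain asymptotic normality under high-level conditions. They assume that the covariance parameters have a fixed pseudo-true value, and they restrict the coordinates of $\gamma$ and of the covariates in a certain eigenbasis. Their limiting covariance is a sandwich matrix evaluated at the pseudo-true value, and they leave non-normal errors as a conjecture. In the fixed-domain setting studied here, one of their conditions cannot hold; see Section 3.3.

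In the fixed-domain setting, Gilbert, Ogburn, and Datta (2025) prove consistency for continuous $\gamma$, with independent errors and with the covariance parameters held fixed. The obstacle to a $\sqrt n$ limit is the smoothing bias found by Rice (1986), which arises when the covariates have a trend in $z$. One way to remove it is to change the procedure. Speckman (1988) and Wiecha, Hoppin, and Reich (2025) use two-stage estimators, and Yang, Cheng, and Dunson (2015) handle an adaptive length scale by recentering the prior. Castillo and Rousseau (2015) show that adaptation can bias inference for a functional, and Hadji and Szabó (2021) show that marginal likelihood oversmooths in a sequence-space version of the Gaussian covariance model. Qaqish, Banerjee, and Li (2026) give the limit theory for the maximum likelihood estimator of the covariance parameters when $\gamma$ is actually drawn from the process, the errors are independent, and there is no regression term.

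Here we analyze the GPSR estimator itself, with $\gamma$ fixed and with every covariance parameter estimated. The setting is that of Sections 2 and 3.2: a bounded length scale, an evenly spread design, sub-Gaussian errors with a well-conditioned parametric covariance matrix, and covariates equal to a trend $m(z_j)$ plus noise. We show that $\hat\beta$ is $\sqrt n$-consistent for all nonzero $\gamma\in C^t$ and all $m\in C^s$ exactly when
$$t\ge d/2\qquad\text{and}\qquad s>(d+1)/2 .$$
In this region $\hat\beta$ is asymptotically normal, and the ordinary generalized least-squares covariance matrix is asymptotically correct. No pseudo-true value is assumed, and the errors need not be normal. To our knowledge, neither direction of this characterization was known.

Section 2 describes the model and the estimator. Section 3 gives the conditions and the results, and Section 4 verifies the conditions in some examples. Section 5 discusses limitations. The proofs are in the Appendix.

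## 2. Review of Gaussian Process Semiparametric Regression

### 2.1. The model

Let $z_1,\dots,z_n$ be nonrandom points of $\mathcal Z=[0,1]^d$, possibly depending on $n$. We observe the $n\times p$ matrix $X$ and
$$Y=X\beta_0+g+\epsilon,\qquad g=(\gamma(z_1),\dots,\gamma(z_n))^T. \tag{1}$$
The error vector has mean zero and covariance matrix $\Omega_0=\Omega_{\phi_0}$, a member of a known family $\{\Omega_\phi:\phi\in\Phi\}$ with $\Phi\subset\mathbb R^q$. The dimensions $d,p,q$ are fixed. For $\lambda=(\tau,\alpha)$ and $\theta=(\phi,\lambda)$, put
$$(\Sigma_\lambda)_{ij}=\tau^2\exp\{-|z_i-z_j|^2/(2\alpha^2)\},\qquad V_\theta=\Omega_\phi+\Sigma_\lambda .$$
The integrated likelihood is that of the distribution $N(X\beta,V_\theta)$.

### 2.2. Estimation

Let $P_\theta=V_\theta^{-1}-V_\theta^{-1}X(X^TV_\theta^{-1}X)^{-1}X^TV_\theta^{-1}$. Up to a constant, minus twice the restricted log-likelihood is
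$$Q(\theta)=\log|V_\theta|+\log|X^TV_\theta^{-1}X|+Y^TP_\theta Y .$$
Fix any $\bar\alpha\in(0,\infty)$. Let $\hat\theta=(\hat\phi,\hat\tau,\hat\alpha)$ be any measurable global minimizer of $Q$ over
$$\Theta_n=\Phi\times[0,\infty)\times[1/n,\bar\alpha],$$
and let
$$\hat\beta=(X^TV_{\hat\theta}^{-1}X)^{-1}X^TV_{\hat\theta}^{-1}Y .$$
In each result below a minimizer exists with probability tending to one. It need not be unique.

## 3. Asymptotic Properties of the Estimators

### 3.1. Basic approach

Write $X=M+U$, where $M$ is the trend and $U$ is the noise, and let $w=V_{\hat\theta}^{-1}(Y-X\hat\beta)$. We first show that $\hat\beta$ behaves like an efficient estimator apart from a term governed by $M^Tw$.

We bound this term without finding a limit for $\hat\lambda$. If $w$ had a large component in a smooth direction, then a suitably enlarged covariance matrix would have a higher restricted likelihood than $V_{\hat\theta}$, which is impossible. Applying this comparison at each dyadic scale of the trend gives the sufficient condition. Two constructions then show that the condition is necessary.

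### 3.2. Regularity conditions

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. For $s>0$, $C^s$ is the space of functions on $\mathcal Z$ with continuous derivatives up to order $\lfloor s\rfloor$. If $s$ is not an integer, the highest derivatives must also be Hölder continuous of order $s-\lfloor s\rfloor$.

**Condition A** For some $\kappa\in(1/2,1)$, put $J_n=\lceil n^{\kappa/d}\rceil$ and partition $\mathcal Z$ into $J_n^d$ congruent cubes. For large $n$, each cube contains between $cnJ_n^{-d}$ and $CnJ_n^{-d}$ design points.

This holds for regular grids. By Bernstein's inequality, it also holds almost surely for a sample from a density bounded away from zero and infinity. Repeated points are allowed.

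**Condition B** The set $\Phi$ is compact and convex, with $\phi_0$ in its interior. The partial derivatives of $\Omega_\phi$ up to order three are continuous and have operator norm at most $C$. For all $\phi\in\Phi$,
$$cI\preceq\Omega_\phi\preceq CI,\qquad \|\Omega_\phi-\Omega_0\|_F^2\ge cn\|\phi-\phi_0\|^2 .$$
The errors are $\epsilon=B\xi$, where $B$ is a nonrandom matrix with $BB^T=\Omega_0$. The coordinates of $\xi$ are independent, with mean 0, variance 1, and uniformly bounded sub-Gaussian norms.

**Condition C** We have $X=M+U$. The $j$th row of $M$ is $m(z_j)^T$ for a bounded function $m:\mathcal Z\to\mathbb R^p$, and $U=G\Xi$ for a nonrandom $n\times n$ matrix $G$ with singular values in $[c,C]$. The rows of $\Xi$ are independent of each other and of $\xi$. They have a fixed sub-Gaussian distribution with mean zero and positive definite covariance matrix $\Gamma$.

The matrix $G$ allows the covariates to be correlated across observations. The estimator does not use $m$, $G$ or $\Gamma$. An intercept is absorbed into $\gamma$.

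### 3.3. Main results

Write $\Omega_{\phi,i}=\partial\Omega_\phi/\partial\phi_i$ and define
$$S_i(\phi)=\epsilon^T\Omega_\phi^{-1}\Omega_{\phi,i}\Omega_\phi^{-1}\epsilon-\operatorname{tr}(\Omega_\phi^{-1}\Omega_{\phi,i}),\qquad (\mathcal J_n)_{ij}=\operatorname{tr}(\Omega_0^{-1}\Omega_{\phi_0,i}\Omega_0^{-1}\Omega_{\phi_0,j}).$$
Thus $S/2$ and $\mathcal J_n/2$ are the Gaussian score and information that would be available if $\epsilon$ were observed. The first result shows that $\hat\phi$ estimates the true value $\phi_0$.

**Theorem 3.1** *Assume Conditions A–C. Let $\gamma\in C^t$ be not identically zero, where $t\ge d/2$, and put $R_n=n^{d/(2t+d)}(\log n)^{2t/(2t+d)}$. Then*
$$\hat\phi-\phi_0=\mathcal J_n^{-1}S(\phi_0)+O_p(R_n/n).$$
*If $t>d/2$, then $\hat\phi-\phi_0=O_p(n^{-1/2})$. If in addition the errors are normal, then $(\mathcal J_n/2)^{1/2}(\hat\phi-\phi_0)\xrightarrow{D}N_q(0,I)$.*

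For the regression parameter, define
$$\mathcal I_n=E(U^T\Omega_0^{-1}U)=\operatorname{tr}(G^T\Omega_0^{-1}G)\,\Gamma .$$
Its eigenvalues are of exact order $n$.

**Theorem 3.2** *Assume Conditions A–C. Let $\gamma\in C^{d/2}$ be not identically zero, and let the components of $m$ belong to $C^s$ for some $s>(d+1)/2$. Then*
$$\hat\beta-\beta_0=\mathcal I_n^{-1}U^T\Omega_0^{-1}\epsilon+o_p(n^{-1/2}),\qquad X^TV_{\hat\theta}^{-1}X=\mathcal I_n+o_p(n),$$
*and*
$$(X^TV_{\hat\theta}^{-1}X)^{1/2}(\hat\beta-\beta_0)\xrightarrow{D}N_p(0,I).$$

Under normal errors, the submodel $(\beta_0+\delta,\gamma-\tilde m^T\delta)$ has information $\mathcal I_n+(M-\tilde M)^T\Omega_0^{-1}(M-\tilde M)$ for $\delta$, where $\tilde M$ has rows $\tilde m(z_j)^T$. This is smallest at $\tilde m=m$. Hence $\mathcal I_n$ is the efficient information, and $\hat\beta$ is efficient.

The next result shows that neither smoothness requirement can be relaxed, even if the other function is infinitely differentiable.

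**Theorem 3.3** *Fix any design, error model and covariate noise satisfying Conditions A–C.*

*(a) There are a positive $\gamma\in C^\infty$ and a trend $m$ with components in $C^{(d+1)/2}$ such that $\sqrt n\|\hat\beta-\beta_0\|\to\infty$ in probability along a subsequence.*

*(b) For every $0<t<d/2$, there are a positive $\gamma\in C^t$, a trend $m$ with components in $C^\infty$, and $\delta>0$ such that $n^{1/2-\delta}\|\hat\beta-\beta_0\|\to\infty$ in probability along a subsequence.*

Since the spaces $C^s$ are nested, Theorems 3.2 and 3.3 give the following.

**Corollary 3.4** *In the setting of Theorem 3.3, the following are equivalent for $s,t>0$.*

1. *$t\ge d/2$ and $s>(d+1)/2$.*
2. *$\hat\beta-\beta_0=O_p(n^{-1/2})$ for every nonzero $\gamma\in C^t$ and every $m$ with components in $C^s$.*
3. *The conclusions of Theorem 3.2 hold for every such $\gamma$ and $m$.*

Theorem 3.2 cannot be obtained by checking the assumptions of He and Severini (2016). Their Condition C requires $n^{-1}X^TV_\theta^{-1}(\partial V_\theta/\partial\tau)V_\theta^{-1}X$ to have a positive definite limit for each fixed $\theta$. Under the assumptions of Theorem 3.2 that limit is zero, as shown after the proof of the theorem.

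## 4. Examples

### 4.1. Example 1: Serially correlated errors

Let $d=1$ and $z_j=j/n$. Let the errors be a stationary first-order autoregression with i.i.d. sub-Gaussian innovations, so that $(\Omega_\phi)_{ij}=\phi_1\phi_2^{|i-j|}$. Take $\Phi$ to be a compact rectangle in $(0,\infty)\times(-1,1)$ with $\phi_0$ in its interior.

The operator norm bounds in Condition B follow from the corresponding bounds on the spectral density. The Frobenius norm bound follows from the diagonal and first off-diagonal entries. Under Condition C, the usual confidence intervals for $\beta$ are therefore asymptotically valid if $0\ne\gamma\in C^{1/2}$ and $m'$ is Hölder continuous. Continuity of $m'$ is not enough.

### 4.2. Example 2: A varying-coefficient model for clustered data

Let $Y_j=x_j^T\beta+u_j\gamma(z_j)+\epsilon_j$, where the $u_j$ are known constants with $c\le|u_j|\le C$. Suppose that $Ex_j=u_jm(z_j)$, with covariate noise as in Condition C. Let the errors be sums of i.i.d. sub-Gaussian individual effects and independent i.i.d. sub-Gaussian cluster effects, with cluster sizes between 2 and $C$. Take $\Phi$ to be a compact rectangle of positive variances with $\phi_0$ in its interior.

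Dividing the $j$th equation by $u_j$ leaves $\hat\theta$ and $\hat\beta$ unchanged and gives model (1), with Conditions B and C satisfied. All of the results therefore apply under Condition A.

## 5. Discussion

The proofs show that the two thresholds have different sources. When $\gamma$ is very smooth, the fit resolves only about $\log n/\log\log n$ oscillations per coordinate, and each further degree of freedom costs about $\log n$ in the likelihood. REML can then leave out a small component of $\gamma$ that is correlated with $m$. This produces the threshold $(d+1)/2$. When $\gamma$ is rough, REML chooses a short length scale. The spectral density is then nearly flat at low frequencies, so even the smooth part of $\gamma$ is shrunk appreciably. This produces the threshold $d/2$.

These thresholds describe the GPSR estimator and are not information bounds for the model. With independent errors, for instance, undersmoothed series estimators need less smoothness (Donald and Newey, 1994). The divergence proved at $s=(d+1)/2$ is very slow. The results do not cover $\gamma\equiv0$, an unbounded length scale, long-memory errors, or the parameters of shape-invariant models.

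## Appendix: Technical Details

### Notation and standard facts

Put $\ell=\log n$. We use the same letter for a function and for its vector of values at the design points, and $\|f\|$ is the Euclidean norm of that vector. Let $\|f\|_n=n^{-1/2}\|f\|$. The norms of $L_2(\mathbb R^d)$, $L_2(\mathcal Z)$ and $C(\mathcal Z)$ are written $\|f\|_2$, $\|f\|_{\mathcal Z}$ and $\|f\|_\infty$. A function *has band $W$* if its unitary Fourier transform $\mathcal Ff$ vanishes outside $\{|\omega|\le W\}$. "With high probability" means with probability tending to one; the constants in such statements are nonrandom.

*The covariance function.* Reparameterize by
$$a=1/\alpha,\qquad b=(2\pi)^{d/2}n\tau^2a^{-d},\qquad L=\log b,$$
and put $a_0=1/\bar\alpha$. Then $\Sigma=\Sigma_{a,b}$ has entries $(b/n)k_a(z_i-z_j)$, where
$$k_a(z)=(2\pi)^{-d/2}a^de^{-a^2|z|^2/2}=(2\pi)^{-d}\int e^{i\omega^Tz}e^{-|\omega|^2/(2a^2)}d\omega .$$
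Thus $\Sigma_{a,b}$ is nondecreasing in both $a$ and $b$, and $\operatorname{tr}\Sigma\le ba^d$. Denote its eigenvalues by $\sigma_1\ge\sigma_2\ge\cdots$.

The reproducing kernel Hilbert space $\mathbb H_a$ of $k_a$ has squared norm $\|f\|_{(a)}^2=\int|\mathcal Ff|^2e^{|\omega|^2/(2a^2)}d\omega$, which decreases in $a$; see van der Vaart and van Zanten (2009). The reproducing property and the Cauchy–Schwarz inequality give, for $f\in\mathbb H_a$ and any positive definite $\Omega$,
$$ff^T\preceq(n/b)\|f\|_{(a)}^2\Sigma,\qquad f^T(\Omega+\Sigma)^{-1}f\le(n/b)\|f\|_{(a)}^2. \tag{A1}$$
By the first inequality and the minimax formula for eigenvalues,
$$\sigma_j\ge b/\Lambda\quad\text{if }\|f\|_{(a)}^2\le\Lambda\|f\|_n^2\text{ on a $j$-dimensional subspace of }\mathbb H_a. \tag{A2}$$

*Approximation.* Extend $f\in C^s$ to a compactly supported $C^s$ function on $\mathbb R^d$. Convolve it with a rescaled kernel whose Fourier transform is smooth, even, supported in the unit ball, and constant near zero. For $W\ge1$ this gives a function $f_{[W]}$ with band $W$ and
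$$\|f_{[W]}\|_2\le C\|f\|_{C^s},\qquad\|f-f_{[W]}\|_\infty\le CW^{-s}\|f\|_{C^s}. \tag{A3}$$

*Sampling.* By the Sobolev and Poincaré inequalities, the squared oscillation of a smooth $f$ on the unit cube is at most $C\sum_{1\le|\nu|\le d}\|\partial^\nu f\|_{\mathcal Z}^2$. Rescaling to the cubes of Condition A and summing gives
$$\|f\|_{\mathcal Z}\le C\{\|f\|_n+r_n(f)\},\qquad\|f\|_n\le C\{\|f\|_{\mathcal Z}+r_n(f)\}, \tag{A4}$$
where $r_n(f)=\sum_{1\le|\nu|\le d}J_n^{-|\nu|}\|\partial^\nu f\|_{\mathcal Z}$.

Fix a nonzero $\psi$ with band $d^{-1/2}$ whose Fourier transform is smooth, even and nonnegative. Then $\psi\ge c$ on $\mathcal Z$. Let $\mathcal T_W$ be the space of real trigonometric polynomials with frequencies in $2\pi\mathbb Z^d$ of length at most $W$. Its dimension $D(W)$ is asymptotic to a constant times $W^d$.

For $T\in\mathcal T_W$, the function $\psi T$ has band $W+1$ and $\|\psi T\|_2=\|\psi\|_2\|T\|_{\mathcal Z}$. By (A4) and Plancherel's identity, there is $c_1>0$ such that
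$$\|\psi T\|_n\asymp\|\psi T\|_2\asymp\|T\|_{\mathcal Z}\qquad(T\in\mathcal T_W,\ W+1\le c_1J_n). \tag{A5}$$

*Resolution.* For $a\ge a_0$ and $L\ge4$, define
$$N=N(a,L)=\begin{cases}a\sqrt L,&a^2\ge L,\\ L/\log(eL/a^2),&a^2<L.\end{cases}$$
This function is continuous and increasing in $a$, and $N/L$ is nonincreasing in $L$. Also $N\ge a$ and $N\ge cL/\log L$. Below, $L_0$ is a sufficiently large constant.

### Lemma A.1

*There is $c_0\in(0,1)$ with the following property. For $a\ge a_0$ and $L\ge L_0$, there is a linear map $f\mapsto f^\sharp$ from the square-integrable functions with band $c_0N$ into $\mathbb H_a$ such that*
$$\|f^\sharp\|_{(a)}\le Cb^{1/4}\|f\|_2,\qquad\|f-f^\sharp\|_\infty\le Ce^{-c_0N}\|f\|_2 .$$
*Consequently, for each $f\in C^s$ there is $f_0\in\mathbb H_a$ with*
$$\|f_0\|_{(a)}\le Cb^{1/4}\|f\|_{C^s},\qquad\|f-f_0\|_\infty\le CN^{-s}\|f\|_{C^s}. \tag{A6}$$

**Proof:** If $a^2\ge L$, take $f^\sharp=f$.

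Otherwise put $\rho=c_0N$ and $\bar a^2=\min(a^2,\rho)$, and suppose that $\|f\|_2=1$. The function $f(z)\exp(\bar a^2\sum_iz_i^2/2)$ extends to an entire function. On the polydisc of radius $e^2$ it is bounded by $Ce^{C_1\rho}$, where $C_1$ depends only on $d$. Its Taylor coefficients therefore satisfy $|c_\nu|\le Ce^{C_1\rho-2|\nu|}$. With $K=(C_1+1)\rho$, define
$$f^\sharp(z)=e^{-\bar a^2|z|^2/2}\sum_{|\nu|\le K}c_\nu z^\nu .$$
The error on $\mathcal Z$ is at most $Ce^{C_1\rho-K}=Ce^{-\rho}$.

We have $e^{-\bar a^2|z-z'|^2/2}=\sum_\nu\varphi_\nu(z)\varphi_\nu(z')$ with $\varphi_\nu(z)=e^{-\bar a^2|z|^2/2}(\bar az)^\nu/\sqrt{\nu!}$ (Steinwart, Hush, and Scovel, 2006). Since $\bar a\ge\min(a_0,1)$ and $K\ge\bar a^2$,
$$\|f^\sharp\|_{(a)}^2\le\|f^\sharp\|_{(\bar a)}^2\le C\sum_{|\nu|\le K}c_\nu^2\,\nu!\,\bar a^{-2|\nu|}\le Ce^{2C_1\rho}(K/\bar a^2)^K .$$
Because $\rho\le L$, we have $K/\bar a^2\le(C_1+1)L/a^2$. The last bound is thus at most $C\exp\{C_2\rho\log(eL/a^2)\}=Ce^{C_2c_0L}$, with $C_2$ depending only on $d$. Choose $c_0\le1/(2C_2)$.

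For (A6), take $f_0=(f_{[c_0N]})^\sharp$ and use (A3). $\square$

### Lemma A.2

*Assume Condition A and let $a\ge a_0$.*

*(i) $\|\Sigma\|\le Cn\tau^2\min(a,J_n)^{-d}$. In particular, $\|\Sigma\|\le Cb$ if $a\le J_n$.*

*(ii) If $L\ge L_0$, then $\log|I+\Sigma|\le CLN^d$ and $\operatorname{tr}\{\Sigma(I+\Sigma)^{-1}\}\le CN^d$.*

*(iii) If $L\ge L_0$, at least $c\min(N,J_n)^d$ eigenvalues exceed $c\sqrt b$.*

*(iv) Suppose that $L\asymp\ell$, $a\ge n^c$ and $a\sqrt L=o(J_n)$. Put $D=D(a\sqrt{2L})$ and $e_d=2/(d+2)$. Then at most $\{1+o(1)\}D$ eigenvalues exceed 1. For each fixed $C$,*
$$\log|I+C\Sigma|\le\{e_d+o(1)\}LD,\qquad\sum_{j>p}(\log\sigma_j-C)_+\ge\{e_d-o(1)\}LD .$$

**Proof:** (i) Summing over the cubes of Condition A bounds each row sum of $\Sigma$ by $C\tau^2nJ_n^{-d}(1+J_n/a)^d$.

(ii) Partition $\mathcal Z$ into $J^d$ congruent cubes. Let $\Pi$ be the orthogonal projection onto the vectors of values of piecewise polynomials of total degree less than $K$. Its rank is at most $(JK)^d$.

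We have $\Sigma=\tau^2E(v_\omega v_\omega^*)$, where $v_\omega=(e^{i\omega^Tz_j})_j$ and $\omega\sim N(0,a^2I)$. Expand $e^{i\omega^Tz}$ about a point of each cube. The Taylor remainder of $e^{ix}$ is at most $|x|^K/K!$, and a standard normal variable has $2K$th moment at most $2^KK!$. Hence, for every $b\ge0$,
$$\operatorname{tr}\{(I-\Pi)\Sigma\}\le ba^d\left(\frac{2de\,a^2}{J^2K}\right)^K. \tag{A7}$$

If $a^2\ge L$, take $K=\lceil L\rceil$ and $J=\lceil ea\sqrt{2d/L}\rceil$. If $x=L/a^2>1$, take $J=1$ and $K=\lceil C_3N\rceil$. In the latter case $N/a^2\ge\sqrt x/2$, so the fraction in (A7) is at most $(ex)^{-1/2}$ for a large constant $C_3\ge2$.

In both cases the right side of (A7) is at most $a^d\le N^d$, and $r=(JK)^d\asymp N^d$. Thus $\operatorname{tr}\{\Sigma(I+\Sigma)^{-1}\}\le r+a^d$. Fischer's determinant inequality and concavity of the logarithm give $\log|I+\Sigma|\le r\log(1+ba^d/r)+a^d\le CLN^d$.

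(iii) Let $W+1=\min(c_0N,c_1J_n)$. By (A5) and Lemma A.1, every $f\in\psi\mathcal T_W$ satisfies $\|f^\sharp\|_n\ge c\|f\|_2$, and so $\|f^\sharp\|_{(a)}^2\le C\sqrt b\,\|f^\sharp\|_n^2$. Apply (A2).

(iv) List the points $\omega_1,\omega_2,\dots$ of $2\pi\mathbb Z^d$ in order of length. For $j\le D$, apply (A2) and (A5) to $\psi\mathcal T_{|\omega_j|}$ to get
$$\sigma_j\ge cb\,e^{-(|\omega_j|+1)^2/(2a^2)}\ge cb\,e^{-|\omega_j|^2/(2a^2)} .$$
Comparison with an integral gives $\sum_{j\le D}\{L-|\omega_j|^2/(2a^2)\}\sim e_dLD$, which proves the lower bound.

For the upper bounds, periodize $k_a$ with period $\varrho=1+a^{-1/2}$. This changes it on $[-1,1]^d$ by at most $Ca^de^{-a/2}$. By Poisson summation, for large $n$,
$$\Sigma\preceq\sum_jv_jv_j^*+n^{-1}I,\qquad\|v_j\|^2\le b\,e^{-|\omega_j|^2/(2\varrho^2a^2)} .$$
There are $\{1+o(1)\}D$ terms with $|\omega_j|\le\varrho a\sqrt{2L}$. The remaining terms have total trace $O(a^dL^{d/2-1})=o(D)$. This proves the eigenvalue count. Finally, $A\mapsto\log|I+A|$ is subadditive on positive semidefinite matrices, so
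$$\log|I+C\Sigma|\le\sum_j\log(1+C\|v_j\|^2)+C\le\{e_d+o(1)\}LD.\qquad\square$$

### Lemma A.3

Call a family of vectors, or of matrices with uniformly bounded operator norms, *small* if for each $k$ it has an $n^{-k}$-net with at most $n^{C_k}$ elements. Sums and products of small matrix families are small. Applying one to a vector of norm at most $n$ gives a small family of vectors. Let $\Theta_n'=\{\theta\in\Theta_n:L\le n^2\}$, which includes $b=0$.

*(i) Under Condition B, the families $V_\theta^{-1}$, $(I+\Sigma_\lambda)^{-1}$ and, for any given $X$ of full rank, $P_\theta$ are small as $\theta$ ranges over $\Theta_n'$.*

*(ii) Let $x=B\xi$ have dimension at most $n$, where $\|B\|\le C$ and $\xi$ has independent, centered, uniformly sub-Gaussian coordinates. With high probability, simultaneously for all $v$ and $A$ in given nonrandom small families,*
$$|x^Tv|\le C\sqrt\ell\,\|v\|+1,\qquad|x^TAx-E(x^TAx)|\le C(\sqrt\ell\,\|A\|_F+\ell),$$
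*and $\|Ax\|^2\le C(\|A\|_F^2+\ell)$.*

**Proof:** (i) If the columns of $H$ are an orthonormal basis of the orthogonal complement of the columns of $X$, then $P_\theta=H(H^TV_\theta H)^{-1}H^T$. A small change of size $\eta$ in $\phi$ or in $\log b$ replaces $V_\theta$ by a matrix between $(1\pm C\eta)V_\theta$. It therefore changes each of the three matrices by $O(\eta)$. Values $b\le e^{-n}$ may be replaced by 0, since then $\|\Sigma\|\le n^de^{-n}$.

For fixed $(\phi,b)$, each matrix is continuous and nonincreasing in $a$, with trace in $[0,Cn]$. The norm of an increment is at most the change in trace, so $O(n/\eta)$ values of $a$ give an $\eta$-net.

(ii) The sub-Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) give, for $u>0$,
$$\Pr(|x^Tv|>u)\le2e^{-cu^2/\|v\|^2},$$
$$\Pr\{|x^TAx-E(x^TAx)|>u\}\le2\exp\{-c\min(u^2/\|A\|_F^2,\,u/\|A\|)\}.$$
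In particular, $\|x\|^2\le Cn$ with high probability. A union bound over $n^{-3}$-nets proves the first two claims. The third is the second applied to $A^TA$. $\square$

We apply this lemma to $\epsilon$ conditionally on $X$. We also apply it to the columns of $U$ and their pairwise sums, conditionally on $\epsilon$.

From now on, unless stated otherwise, $a,b,L,N,\Sigma,\sigma_j,\Omega,V,P$ are evaluated at $\hat\theta$. Put
$$y=g+\epsilon,\quad\Delta=\hat\beta-\beta_0,\quad w=Py=V^{-1}(y-X\Delta),\quad\hat g=\Sigma w,\quad h=w^T\Sigma w .$$
The first step of the next proof is an oracle inequality for the likelihood criterion, of the kind used for empirical Bayes methods by Sniekers and van der Vaart (2015).

### Lemma A.4

*Assume Conditions A–C and $\|g\|^2\asymp n$. Suppose that $\theta_*=(\phi_0,\lambda_*)\in\Theta_n'$ and $R$ are nonrandom, that $\ell\le R\le n^{\kappa'}$ for some $\kappa'<\kappa$, and that*
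$$\log|I+\Omega_0^{-1}\Sigma_{\lambda_*}|+g^TV_{\theta_*}^{-1}g\le R. \tag{A8}$$
*Then, with high probability, $\hat\theta$ exists, lies in $\Theta_n'$, and satisfies the following.*

*(a) $\sum_{j>p}(\log\sigma_j-C)_+\le R+C\sqrt{R\ell}$ and $g^TV^{-1}g\le CR$.*

*(b) $a\le N\le J_n$, $L\ge c\ell$ and $LN^d\le CR$.*

*(c) $n\|\Delta\|^2+n\|\hat\phi-\phi_0\|^2+\|w-\Omega_0^{-1}\epsilon\|^2+\|\hat g-g\|^2\le CR$. In particular, $\|w\|^2\le Cn$.*

*(d) $cn/b\le h\le CN^d$ and $\operatorname{tr}(\Omega^{-1}-P)\le CR$.*

*(e) $X^TV^{-1}X=\mathcal I_n+M^TV^{-1}M+o(n)$, and*
$$\{\mathcal I_n+o(n)\}\Delta=U^T\Omega_0^{-1}\epsilon+M^Tw+o(\sqrt n). \tag{A9}$$

**Proof:** *Step 1: the likelihood criterion.* Lemma A.3 gives $cnI\preceq X^TX\preceq CnI$ and $\|\epsilon\|^2\le Cn$. Since
$$|H^TV_\theta H|=|V_\theta|\,|X^TV_\theta^{-1}X|/|X^TX|,$$
we may replace $Q(\theta)$ by $\log|H^TV_\theta H|+y^TP_\theta y$. The same identity shows that
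$$|H^TV_2H|/|H^TV_1H|\le|V_2|/|V_1|\qquad\text{if }0\prec V_1\preceq V_2. \tag{A10}$$

By interlacing, the $j$th eigenvalue of $H^T\Sigma_\lambda H$ is at least the $(j+p)$th eigenvalue of $\Sigma_\lambda$. Lemma A.2(iii) then gives $Q\ge n^2/2-Cn$ outside $\Theta_n'$, whereas $Q\le Cn$ when $b=0$. So the minimum is attained, and only in the compact set $\Theta_n'$.

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $(H^TV_\theta H)^{-1}H^T\Omega_0H$, and put
$$\mathcal R(\theta)=\sum_j(\mu_j-1-\log\mu_j)+g^TP_\theta g,\qquad P_0=H(H^T\Omega_0H)^{-1}H^T .$$
Up to a term not involving $\theta$,
$$Q(\theta)=\mathcal R(\theta)+2\epsilon^TP_\theta g+\epsilon^T(P_\theta-P_0)\epsilon-\operatorname{tr}\{(P_\theta-P_0)\Omega_0\}.$$
Because $\mu_j\le C$, we have $(\mu_j-1)^2\le C(\mu_j-1-\log\mu_j)$. Hence
$$\|P_\theta-P_0\|_F^2+\|P_\theta g\|^2\le C\mathcal R(\theta).$$
By Lemma A.3, the terms following $\mathcal R(\theta)$ in the expression for $Q$ are bounded in absolute value by $C\{\sqrt{\ell\mathcal R(\theta)}+\ell\}$, uniformly on $\Theta_n'$.

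At $\theta_*$ all $\mu_j\le1$, so (A8) and (A10) give $\mathcal R(\theta_*)\le R$. From $Q(\hat\theta)\le Q(\theta_*)$ we obtain first $\mathcal R(\hat\theta)\le CR$, and then
$$\mathcal R(\hat\theta)\le R+C\sqrt{R\ell}.$$
At $\hat\theta$ we have $\mu_j\le C/(1+\sigma_{j+p})$, which proves the first part of (a).

The matrices $V^{-1}-P$ and $\Omega_0^{-1}-P_0$ have rank $p$ and bounded norm. Using Lemma A.3 once more, we conclude that
$$g^TPg+\|V^{-1}-\Omega_0^{-1}\|_F^2+\|w-\Omega_0^{-1}\epsilon\|^2\le CR. \tag{A11}$$

*Step 2: the regression parameter.* By Lemma A.3 and (A11), $U^TV^{-1}U=\mathcal I_n+O(\sqrt{nR})$. The same lemma shows that $U^TV^{-1}M$, $U^TV^{-1}y$, $U^TV^{-1}g$ and $U^T\Omega_0^{-1}\epsilon$ are all $O(\sqrt{n\ell})$. This proves the first part of (e), and also $U^TV^{-1}X=\mathcal I_n+o(n)$. Now
$$U^TV^{-1}X\Delta=U^TV^{-1}y-U^Tw. \tag{A12}$$
The right side is $O(\sqrt{nR})$ by (A11), so $n\|\Delta\|^2\le CR$.

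It follows that $\|V^{-1}y-\Omega_0^{-1}\epsilon\|^2\le CR$. Lemma A.3 then gives $U^TV^{-1}y=U^T\Omega_0^{-1}\epsilon+O(\sqrt{R\ell})$. Since $X^Tw=0$, we have $-U^Tw=M^Tw$, and (A12) becomes (A9).

Similarly, write $Pg=V^{-1}(g-X\delta)$ with $\delta=(X^TV^{-1}X)^{-1}X^TV^{-1}g$. Multiplying by $U^T$ gives $n\|\delta\|^2\le CR$. Therefore $g^TV^{-1}g=g^TPg+\delta^TX^TV^{-1}X\delta\le CR$, which completes (a).

*Step 3: the kernel parameters.* From $cn\le\|g\|^2\le\|V\|\,g^TV^{-1}g$ we get $\|\Sigma\|\ge cn/R$.

Suppose that $a>J_n$. Lemma A.2(i) gives $\hat\tau^2\ge cJ_n^d/R\to\infty$. Select one design point from every $C_4$th cube of Condition A in each coordinate direction, where $C_4$ is a large integer. The corresponding submatrix of $\Sigma/\hat\tau^2$ has off-diagonal row sums at most $1/2$. Hence at least $cJ_n^d$ eigenvalues of $\Sigma$ are at least $\hat\tau^2/2$. This contradicts (a).

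So $a\le J_n$, and Lemma A.2(i) gives $b\ge cn/R$ and $L\ge c\ell$. Part (a) and Lemma A.2(iii) now give $L\min(N,J_n)^d\le CR$. Since $R=o(J_n^d)$, this proves (b).

*Step 4: the remaining bounds.* The matrix $\Omega^{-1}-V^{-1}$ is positive semidefinite with bounded norm. Its trace is at most $C\operatorname{tr}\{\Sigma(I+\Sigma)^{-1}\}\le CN^d\le CR$. This gives the trace bound in (d). With (A11), it also gives $\|\Omega-\Omega_0\|_F^2\le CR$, so $n\|\hat\phi-\phi_0\|^2\le CR$ by Condition B. The identity
$$\hat g-g=\epsilon-\Omega w-X\Delta \tag{A13}$$
then completes (c).

The likelihood equation for $\log b$ is $h=\operatorname{tr}(P\Sigma)$, so $h\le\operatorname{tr}(V^{-1}\Sigma)\le CN^d$. Finally, $cn\le\|\hat g\|^2\le\|\Sigma\|h\le Cbh$. $\square$

### Lemma A.5

*Under the assumptions of Lemma A.4, fix $s>d/2$. With high probability, for all $f\in C^s$,*
$$|f^Tw|\le C\|f\|_{C^s}\left\{\sqrt{nL}\,N^{d/2-s}+R/\ell+n^{1/2-c}\right\}.$$

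**Proof:** *Step 1: one scale.* Let $a\le a'\le n$ and $\eta\ge n^{-s}$. We claim that
$$|u^Tw|\le C\eta\{nL\,N(a',L)^d\}^{1/2}\qquad\text{if }\|u\|_{(a')}^2\le b/2\text{ and }\|u\|_\infty\le\eta. \tag{A14}$$
Put $b'=n^{2s}b$, $\Sigma'=\Sigma_{a',b'}$ and $v=u/(\eta\sqrt n)$. Then $\|v\|\le1$ and $\Sigma\preceq\Sigma'/2$. Also $vv^T\preceq\Sigma'/2$ by (A1). Hence $V'=\Omega+\Sigma'\succeq V+vv^T$.

Let $P'$ correspond to $V'$. The Sherman–Morrison formula gives
$$y^TP'y\le y^TPy-\frac{(v^Tw)^2}{1+v^TPv}.$$
The matrix $V'$ corresponds to a point of $\Theta_n$, and $\hat\theta$ minimizes $Q$. Therefore, by (A10),
$$(v^Tw)^2\le C\log(|V'|/|V|)\le C\log|I+\Sigma'| .$$
Since $\log b'\le CL$, Lemma A.2(ii) proves (A14).

*Step 2: summing over scales.* Let $\|f\|_{C^s}=1$. Put $N_j=2^jN$, and let $j_*$ be the largest $j$ with $N_j\le n$. For $0\le j\le j_*$, define $a^{(j)}\in[a,n]$ by $N(a^{(j)},L)=N_j$. By (A6), there are functions $f_j$ with
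$$\|f_j\|_{(a^{(j)})}\le Cb^{1/4},\qquad\|f-f_j\|_\infty\le CN_j^{-s}.$$
Apply (A14) to $f_j-f_{j-1}$, with $a'=a^{(j)}$ and $\eta=CN_j^{-s}$, and sum over $j$. The remainder satisfies $|(f-f_{j_*})^Tw|\le Cn^{1-s}$. Thus
$$|(f-f_0)^Tw|\le C\sqrt{nL}\,N^{d/2-s}+Cn^{1-s},$$
and $1-s<1/2$.

*Step 3: the initial term.* By (A1), $(f_0^Tw)^2\le(n/b)\|f_0\|_{(a)}^2h$. If $N^d\le b^{1/4}$, this is at most $Cnb^{-1/4}\le Cn^{1-c}$, and the proof is complete.

If $N^d>b^{1/4}$, then $L\le C\ell$ and $N\ge n^c$. Hence $N=a\sqrt L$ and $a\ge n^c$. In this case replace $f_0$ by $f_{[a]}$, whose norm in $\mathbb H_a$ is at most $C$. Only the term $j=1$ of the sum changes. By (A14) with $\eta=Ca^{-s}$, it is now at most $C\sqrt{nLN^d}\,a^{-s}\le Cn^{1/2-c}$. Finally, Lemma A.4(b) and (d) give
$$|f_{[a]}^Tw|\le C\sqrt{nh/b}\le Ch\le CN^d\le CR/\ell.\qquad\square$$

### Proof of Theorem 3.1

Continuity of $\gamma\not\equiv0$ and Condition A give $\|g\|^2\asymp n$. Take $W=(n/\ell)^{1/(2t+d)}$, $a_*=W/\sqrt\ell$ and $b_*=n^2$. Then $N(a_*,2\ell)=\sqrt2\,W$ and $\|\gamma_{[W]}\|_{(a_*)}^2\le C\sqrt n$. By (A1), (A3) and Lemma A.2(ii), the left side of (A8) is at most $C(\ell W^d+nW^{-2t})$. So Lemma A.4 applies with $R=CR_n$.

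In particular, $\hat\phi$ is interior with high probability. Writing $\Omega_i=\Omega_{\hat\phi,i}$, the likelihood equations are $w^T\Omega_iw=\operatorname{tr}(P\Omega_i)$.

Put $F=\Omega^{-1}-P$, which is positive semidefinite with bounded norm and trace at most $CR$. Then $w=\Omega^{-1}\epsilon+Pg-F\epsilon$. Lemma A.3 gives
$$\|Pg-F\epsilon\|^2\le CR,\qquad|\epsilon^T\Omega^{-1}\Omega_iPg|\le C\sqrt{R\ell},\qquad|\epsilon^T\Omega^{-1}\Omega_iF\epsilon|\le CR .$$
Also $|\operatorname{tr}(F\Omega_i)|\le CR$. The likelihood equations therefore imply $S(\hat\phi)=O(R)$.

By Lemma A.3, the derivative of $S$ at $\phi_0$ is $-\mathcal J_n+O(\sqrt{n\ell})$. Its second derivatives are uniformly $O(n)$. Since $n\|\hat\phi-\phi_0\|^2\le CR$, Taylor's theorem gives
$$\mathcal J_n(\hat\phi-\phi_0)=S(\phi_0)+O(R).$$
Letting $\phi\to\phi_0$ in Condition B shows that $\mathcal J_n\succeq cnI$. This proves the expansion.

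We have $S(\phi_0)=O_p(\sqrt n)$, and $R_n=o(\sqrt n)$ if $t>d/2$. Under normal errors and for a unit vector $v$, the variable $v^TS(\phi_0)$ is a sum of independent centered $\chi_1^2$ variables with bounded weights. Its variance is $2v^T\mathcal J_nv$, and Lyapunov's theorem gives the normal limit. $\square$

### Proof of Theorem 3.2

As in the preceding proof, Lemma A.4 applies with $R=C\sqrt{n\ell}$, so that $R/\ell=o(\sqrt n)$. Since $N\ge cL/\log L$, $L\ge c\ell$ and $s>(d+1)/2$,
$$\sqrt L\,N^{d/2-s}\le CL^{(d+1)/2-s}(\log L)^{s-d/2}\to0 .$$
Lemma A.5 gives $M^Tw=o_p(\sqrt n)$, and the expansion of $\hat\beta$ follows from (A9).

By (A1) and (A6),
$$\|M^TV^{-1}M\|\le Cn(b^{-1/2}+N^{-2s})=o(n). \tag{A15}$$
With Lemma A.4(e), this proves the second assertion.

Finally, $U^T\Omega_0^{-1}\epsilon=\Xi^Tv$ with $v=G^T\Omega_0^{-1}\epsilon$. With high probability, Lemma A.3 gives
$$\|v\|^2=\operatorname{tr}(G^T\Omega_0^{-1}G)+O(\sqrt{n\ell}),\qquad\max_j|v_j|\le C\sqrt\ell .$$
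Lindeberg's theorem, applied conditionally on $\epsilon$, shows that $\mathcal I_n^{-1/2}\Xi^Tv\xrightarrow{D}N_p(0,I)$. Slutsky's lemma completes the proof. $\square$

To verify the claim at the end of Section 3.3, fix $\theta$ with $\tau>0$ and evaluate the matrices there. Then $\partial V/\partial\tau=2\Sigma/\tau$, $b\asymp n$ and $N\asymp\ell/\log\ell$. Moreover,
$$X^TV^{-1}\Sigma V^{-1}X\preceq2M^TV^{-1}M+2U^TV^{-1}\Sigma V^{-1}U .$$
The first term is $o(n)$, as in (A15). The second has expectation $O(N^d)=o(n)$ by Lemma A.2(ii).

### Proof of Theorem 3.3

Both constructions add perturbations at widely separated scales. This device has been used to exhibit failures of adaptive Bayes procedures by Castillo and Rousseau (2015) and by Szabó, van der Vaart, and van Zanten (2015).

In both parts $m=(m_1,0,\dots,0)^T$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the interior of $\mathcal Z$ and equal to 1 on $[1/4,3/4]^d$. For a series, the subscript $<k$ denotes the sum of all terms before the $k$th, including any initial term.

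**Part (a).** Let $s=(d+1)/2$. For large $n$, put
$$A_n=\log\log\ell,\qquad K_n=\lceil A_n\ell/\log\ell\rceil,\qquad\bar R_n=\ell^{d+1}/(\log\ell)^d .$$
Let $\Pi$ be the projection onto the vectors of values of polynomials of total degree less than $K_n$. Its rank is at most $K_n^d$.

*Construction.* Partition $\mathcal Z$ into $(2K_n)^d$ congruent cubes and place a rescaled copy of $\chi$ in each. Consider the linear combinations $f$ of these copies that have coefficients in $[-1,1]$ and satisfy $\Pi\Omega_0^{-1}f=0$. Their coefficient vectors form a nonempty polytope. At a vertex, all but at most $K_n^d$ coefficients equal $\pm1$. By Condition A, a vertex gives a smooth function $f_n$ with
$$\Pi\Omega_0^{-1}f_n=0,\qquad\|f_n\|_\infty\le1,\qquad\|f_n\|_n\ge c,\qquad\|f_n\|_{C^r}\le C_rK_n^r\quad(r>0).$$

Polynomials multiplied by $e^{-a_0^2|z|^2/2}$ belong to $\mathbb H_{a_0}$ and are dense in $C^k$ for each integer $k$. Given $n_k$, we may therefore choose $\tilde f_k\in\mathbb H_{a_0}$ with $\|\tilde f_k-f_{n_k}\|_{C^k}\le1/k$. Define
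$$\gamma=\psi+\sum_{k\ge1}\delta_k\tilde f_k,\qquad m_1=\sum_{k\ge1}\eta_kf_{n_k},$$
where $\delta_k=(\bar R_{n_k}/n_k)^{1/2}$ and $\eta_k=A_{n_k}^{-1}K_{n_k}^{-s}$. Starting from a large $n_0$, choose $n_k>n_{k-1}$ so large that
$$\|\delta_k\tilde f_k\|_{C^k}+\|\eta_kf_{n_k}\|_{C^s}\le2^{-k}/n_{k-1},\qquad\|\gamma_{<k}\|_{(a_0)}+\|m_{1,<k}\|_{C^{d+1}}\le A_{n_k}.$$
Then $\gamma\in C^\infty$, $\gamma\ge\psi/2$ on $\mathcal Z$, and $m_1\in C^s$. In either series, the terms after the $k$th have total supremum norm at most $1/n_k$.

*Location of the estimator.* Work at $n=n_k$ and drop the subscript $n$. By (A1) and Lemma A.2(ii), condition (A8) holds with $(a_*,b_*)=(a_0,n^2)$ and $R=C\bar R$.

Lemma A.4(b) gives $N\le C\ell/\log\ell$. Since $N\ge cL/\log L$, it follows that $L\asymp\ell$. In particular $N<L$, so $\log(eL/a^2)=L/N\ge c\log\ell$. Hence $a^2\le C\ell^{1-c}$. By (A7) with $J=1$,
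$$\operatorname{tr}\{(I-\Pi)\Sigma\}\le n^{C-cA}.$$
We have $\hat g\hat g^T\preceq h\Sigma$, and (A1) gives $\gamma_{<k}\gamma_{<k}^T\preceq nA^2\Sigma$. Since $A\to\infty$, we conclude that $\|(I-\Pi)(\gamma_{<k}-\hat g)\|\le1$ for large $k$. Because $\Pi\Omega_0^{-1}f=0$,
$$f^T\Omega_0^{-1}(g-\hat g)=\delta_kf^T\Omega_0^{-1}\tilde f_k+O(\sqrt n)\ge c\sqrt{n\bar R}.$$

*The bias.* By Lemma A.4(c), replacing $\Omega_0$ by $\Omega$ changes the left side of the last display by $O(\bar R)$. Lemma A.3 gives $f^T\Omega^{-1}\epsilon=O(\sqrt{n\ell})=o(\sqrt{n\bar R})$.

Fix $C'>0$ and suppose that $\sqrt n\|\Delta\|\le C'$. Then (A13) gives $f^Tw\ge c\sqrt{n\bar R}$. Lemma A.5, with smoothness $d+1$, gives $|m_{1,<k}^Tw|\le CA\sqrt n$. The terms of $m_1$ after the $k$th contribute $O(1)$. Therefore
$$n^{-1/2}m_1^Tw\ge cA^{-1-s}\sqrt{\log\ell}-CA\to\infty .$$
Since $U^T\Omega_0^{-1}\epsilon=O_p(\sqrt n)$, this is compatible with (A9) only on an event whose probability tends to zero. Hence $\Pr(\sqrt n\|\Delta\|\le C')\to0$ along $n_k$, for every $C'$.

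**Part (b).** Choose $u\in(t,d/2)$ such that $\kappa_u=d/(2u+d)<\kappa$. Note that $\kappa_u>1/2$. For a given $n$, put
$$W=(n/\ell^2)^{1/(2u+d)},\qquad D=D(W)=n^{\kappa_u+o(1)},\qquad\varsigma^2=nW^{-2u}/D\asymp\ell^2 .$$
We take $m_1=\chi$ and
$$\gamma=\psi+\sum_{k\ge1}W_k^{-u}\psi T_k,$$
where $W_k$ is the value of $W$ at $n_k$. The sample sizes $n_k$ and the polynomials $T_k\in\mathcal T_{W_k}$ are chosen inductively.

*Construction.* Suppose that $\gamma_{<k}$ has been chosen, and let $n$ be large. Let $e_1,\dots,e_D$ be the orthonormal sine and cosine basis of $\mathcal T_W$. Put $T=D^{-1/2}\sum_j\zeta_je_j$, where the $\zeta_j$ are independent random signs.

By (A5), the matrix $Z$ with entries $n^{-1/2}\psi(z_i)e_j(z_i)$ has singular values in $[c,C]$. The vector of values of $W^{-u}\psi T$ is $\varsigma Z\zeta$.

Apply Lemma A.3 to $\zeta$. The vectors $D^{-1/2}(e_j(z))_j$, $z\in\mathcal Z$, form a small family of bounded norm, so $\|T\|_\infty\le C\sqrt\ell$ with high probability. Let $A_\lambda=(I+\Sigma_\lambda)^{-1}$. Since $A_\lambda^2\preceq A_\lambda$, the same lemma gives
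$$2\varsigma|\zeta^TZ^TA_\lambda\gamma_{<k}|\le\gamma_{<k}^TA_\lambda\gamma_{<k}+C\varsigma^2\ell .$$
Together with the bound for quadratic forms, this yields, uniformly on $\Theta_n'$,
$$(\gamma_{<k}+\varsigma Z\zeta)^TA_\lambda(\gamma_{<k}+\varsigma Z\zeta)\ge\varsigma^2\{\operatorname{tr}(Z^TA_\lambda Z)-C\sqrt{D\ell}\}. \tag{A16}$$

Fix signs for which these bounds hold. Bernstein's inequality for trigonometric polynomials gives $\|W^{-u}\psi T\|_{C^t}\le CW^{t-u}\sqrt\ell$. Choose $n=n_k>n_{k-1}$ so large that this is at most $2^{-k}/n_{k-1}$ and that $\gamma_{<k}$ has band $\ell$. Set $T_k=T$.

If $n_0$ is large, then $\gamma\in C^t$, $\gamma\ge\psi/2$ on $\mathcal Z$, and $\|\gamma_{<k}\|_2\le C$. The terms after the $k$th have total supremum norm at most $1/n_k$.

*A comparison value.* Work at $n=n_k$. Put $b_*=n/D$ and $L_*=\log b_*$, and define $a_*$ by
$$(W+1)^2/(2a_*^2)=L_*-2\log\ell .$$
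Then $\|\gamma_{<k}\|_{(a_*)}^2\le C$ and $\|\psi T_k\|_{(a_*)}^2\le Cb_*/\ell^2$. By (A1), $g^TV_{\theta_*}^{-1}g\le CD$. Since $a_*\sqrt{2L_*}\sim W$, Lemma A.2(iv) shows that (A8) holds with
$$R=\left\{\frac{2}{d+2}+o(1)\right\}L_*D .$$

*Location of the estimator.* By Lemma A.4(a), $g^TA_{\hat\lambda}g\le Cg^TV^{-1}g\le CR$. So (A16) gives $\operatorname{tr}(Z^TA_{\hat\lambda}Z)=o(D)$. If $D'$ eigenvalues of $\Sigma$ exceed 1, this trace is at least $c(D-D')$. Hence $D'\ge\{1-o(1)\}D$.

Lemma A.2(ii) now gives $N^d\ge cD$, and Lemma A.4(b) then gives $L\asymp\ell$ and $N=a\sqrt L\asymp W$. Thus Lemma A.2(iv) applies at $\hat\theta$. Its eigenvalue count gives
$$D(a\sqrt{2L})\ge\{1-o(1)\}D .$$
Its lower bound, combined with Lemma A.4(a), gives
$$L\,D(a\sqrt{2L})\le\{1+o(1)\}L_*D .$$
Therefore $L\le\{1+o(1)\}L_*$, that is,
$$b\le n^{1-\kappa_u+o(1)}. \tag{A17}$$

*The bias.* The function $\hat\gamma=(b/n)\sum_jw_jk_a(\cdot-z_j)$ has vector of values $\hat g$. By (A17) and Lemma A.4(d), $\|\hat\gamma\|_{(a)}^2=bh/n\le n^{o(1)}$.

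For $f\in\mathbb H_a$ we have $\|\partial^\nu f\|_2\le Ca^{|\nu|}\|f\|_{(a)}$, and here $a/J_n\le n^{-c}$. Hence $r_n(\hat\gamma-\gamma_{<k})=o(1)$. Also $\|\gamma-\gamma_{<k}\|_\infty\to0$. By (A4) and Lemma A.4(c), it follows that $\|\hat\gamma-\gamma\|_{\mathcal Z}=o(1)$.

Let $\chi_0$ be obtained by restricting $\mathcal F\chi$ to $\{|\omega|\le\sqrt a\}$. Since $\mathcal F\chi$ decreases faster than any power and $a\ge n^c$, we have $\|\chi-\chi_0\|_\infty+\|\chi-\chi_0\|_2=O(n^{-2})$. On the support of $\mathcal F\chi_0$, the weight defining $\mathbb H_a$ is $1+O(1/a)$. The reproducing property therefore gives
$$\frac bn\chi_0^Tw=\langle\chi_0,\hat\gamma\rangle_{(a)}=\int\chi\hat\gamma+o(1)=\int_{\mathcal Z}\chi\gamma+o(1)\ge c .$$
By (A17), $m_1^Tw\ge n^{\kappa_u-o(1)}$. Since $\kappa_u>1/2$, this term dominates the right side of (A9). Thus $\|\Delta\|\ge n^{\kappa_u-1-o(1)}$ with high probability along $n_k$, and any $\delta\in(0,\kappa_u-1/2)$ has the required property. $\square$
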